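# Global Convergence of the Unmodified BFGS Algorithm with a Nonmonotone Line Search for Lipschitz Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the choice of step lengths can make the classical BFGS method converge on nonsmooth convex functions. We give a parameter-free nonmonotone line search for which the best function value tends to the minimum. This holds for every globally Lipschitz convex function with bounded level sets, every starting point and every positive definite initial matrix. All steps are positive and all updates are the standard ones. At a kink, the line search may select the subgradient. If the problem constants are known and the initial matrix is a suitable multiple of the identity, a simpler rule attains error $O(N^{-1/2})$ in $2N$ iterations, independently of the dimension. This order is optimal. Both rules take very long uphill steps, and some uphill motion is necessary for such a rate: with a multiple of the identity as initial matrix, no rule that stays in the initial level set has a dimension-free iteration bound on this class.

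**Keywords:** BFGS method, global convergence, nonmonotone line search, nonsmooth convex optimization

## INTRODUCTION

Consider the problem

$$\min f(x),\quad x\in\mathbf R^n, \tag{1}$$

where $f$ is convex and $n\ge2$. Given a positive definite $B_0$, the BFGS method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k,\qquad g_k\in\partial f(x_k), \tag{2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{3}$$

with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell (1976) proved convergence with Wolfe steps on twice continuously differentiable convex functions with bounded level sets. Byrd and Nocedal (1989) treated backtracking under uniform convexity. Ding *et al*. (2026) obtained rates for convex functions with Lipschitz gradient. Grippo *et al*. (1986) and Zhang and Hager (2004) introduced line searches that allow $f$ to increase. Zhang (2013) combined (2)–(3) with such a search, using a trial step that does not depend on the length of $d_k$, and proved convergence for uniformly convex $f$. The purpose of that work is to leave the update alone and gain freedom to take large steps. This raises the question of how much that freedom can achieve.

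The analyses of BFGS just cited rest on an upper bound for $\|y_k\|^2/y_k^Ts_k$, which fails without smoothness. Lewis and Overton (2013) documented that BFGS nevertheless works well on nonsmooth functions. Proofs cover special functions (Xie and Wächter, 2017; Guo and Lewis, 2018). Xie (2026) constructed coercive convex functions on which BFGS with a standard Armijo–Wolfe search converges to a nonstationary point. General convergence theorems concern altered methods, which use null steps and aggregation (Lukšan and Vlček, 1999) or gradient sampling (Curtis and Que, 2015). To our knowledge, no step rule was known to make (2)–(3) itself converge on a general class of nonsmooth convex functions.

We give such a rule for globally Lipschitz convex functions with bounded level sets. This class contains every convex piecewise linear function with bounded level sets. There are three results.

- For all $x_0$ and $B_0$, our algorithm satisfies $\liminf f(x_k)=\min f$ (Theorem 1). It uses no null steps, damping, skipping or restarts.
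- With known constants and a suitable $B_0=\beta I$, a simpler rule attains the optimal dimension-free order $N^{-1/2}$ (Theorem 2).
- With $B_0=\beta I$, no rule that keeps $f(x_k)\le f(x_0)$ has a dimension-free iteration bound on this class (Theorem 3). This covers all monotone searches and the three nonmonotone searches above.

If $f$ is not differentiable at an accepted point, our search may choose the subgradient there so as to obtain a prescribed slope. This convention is usual for accurate line searches on nonsmooth functions (Wolfe, 1975; Drori and Taylor, 2020). For differentiable $f$ no choice arises, and we need no Lipschitz condition on the gradient.

The main observation is that a very long step followed by a return performs a subgradient step on the *search line*, and leaves the matrix almost unchanged across that line. A second kind of step increases the matrix when this subgradient step is too large. The distance estimate for subgradient steps is classical (Shor, 1985), and comparing the determinant with the size of the matrix is the idea of Powell (1976).

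## NONMONOTONE LINE SEARCH

Norms are Euclidean. A *state* is a triple $(x,g,B)$ with $0\ne g\in\partial f(x)$ and $B$ positive definite. We associate with it

$$u=-\frac{B^{-1}g}{\|B^{-1}g\|},\qquad C=B-\frac{gg^T}{g^TB^{-1}g},\qquad J=C^\dagger .$$

The *search line* is $x+\mathbf Ru$. The matrix $C$ is positive semidefinite with kernel $\mathbf Ru$, and $J$ is its pseudoinverse. Let $D(C)$ be the product of the $n-1$ positive eigenvalues of $C$. A subscript $+$ denotes the state after one iteration (2)–(3).

**Excursion:** Let $\theta>0$ and $\varepsilon\in\{1,-1\}$. The excursion $E(\theta,\varepsilon)$ consists of two BFGS iterations.

(a) *Outward step.* Take any step along $u$ of length at least $\theta^{-3}$ such that $g_+^Tu>0$.

(b) *Return step.* Move along the new direction $u_+$ to a point $x'$ with a subgradient $g'$ satisfying

$$\theta\le\varepsilon\, g'^Tu_+\le2\theta . \tag{4}$$

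Omit this step if no positive step with $y^Ts>0$ satisfies (4).

If $f$ has bounded level sets, step (a) is found by doubling. Step (b) is a one-dimensional convex search that stops just after ($\varepsilon=1$) or just before ($\varepsilon=-1$) the minimum on the line. At a kink, $g'$ is a convex combination of the two one-sided subgradients.

**Contraction test:** Let $W$ be a finite set of subgradients, let $\psi(d)=\max_{w\in W}w^Td$, and let $\delta>0$. Consider a trial step along $u$, and the state that it would produce. The step *passes the test* if $g_+^Tu>0$, $\eta:=y^Ts\ge1$ and

$$\sqrt{D(C_+)}\;\psi(-u_+)\ \ge\ \Big(1+\frac\delta\eta\Big)\sqrt{D(C)}\;\psi(u). \tag{5}$$

The test uses only information from the present and earlier search lines.

## ALGORITHM

The iterations are grouped into rounds $j=1,2,\dots$. In round $j$, the *size* of the current state is

$$\Omega=j+\|x-x_0\|+\|C\|+\|J\| .$$

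1° Choose $x_0$, $g_0\in\partial f(x_0)$ and a positive definite $B_0$. Stop if $g_0=0$. Set $j=1$, $\delta=1$, $W=\emptyset$.

2° Let $\Omega_j$ be the current size and put $\gamma_j=g^TJg$. For $0\le i\le\lceil2\log_2\Omega_j\rceil$, compute $w_i\in\partial f(x+2^iu)$ and add it to $W$. Call the round *active* if

$$\gamma_j\ge\max\{3\delta,\ f(x)-f(x_0)\}.$$

3° If the round is active and some trial step $s=2^iu$, $g_+=w_i$ passes the test, take the shortest such step, update by (3) and set $\varepsilon=-1$. We call this a *contraction step*. Otherwise set $\varepsilon=1$.

4° Compute the current size $\Omega$ and perform $E(\Omega^{-4},\varepsilon)$.

5° Halve $\delta$ if, for some $m$ with $j-m+1\ge\Omega_m^4$, the rounds $m,\dots,j$ were all inactive and all used the present $\delta$.

6° Increase $j$ by one and go to 2°.

**Remark:** Every accepted step has $\alpha_k>0$, $y_k^Ts_k>0$ and $g_{k+1}\ne0$. Hence the matrices remain positive definite and the algorithm is well defined. Since $B_0$ is arbitrary, the rule can take over from an ordinary BFGS run without resetting its matrix.

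**Theorem and proof:** We use two assumptions.

**H1:** $f$ is convex on $\mathbf R^n$, and all its subgradients have norm at most $G$.

**H2:** The level sets of $f$ are bounded.

Fix a minimizer $x^*$, put $f^*=f(x^*)$ and let $R>0$ satisfy $R\ge\|x_0-x^*\|$. By convexity, H2 gives $\rho>0$ and $b\ge0$ with

$$f(x)-f^*\ge\rho\|x-x^*\|-b\qquad\text{for all }x. \tag{6}$$

Progress is measured by

$$U=(x-x^*)^TC(x-x^*).$$

Since $Cu=0$, we may replace $x$ here by any point of the search line. Unless stated otherwise, constants in $O(\cdot)$ depend only on $G,\rho,b,R$.

**Lemma 1:** Consider a step $s=\ell u$ with $\ell>0$, $\sigma=g_+^Tu\ne0$ and $\kappa=y^Tu>0$. Put

$$\eta=\ell\kappa,\qquad r=g-\frac{g^Tu}{\sigma}\,g_+,\qquad \omega=r^TJr,\qquad v=Jr-\frac{y^TJr}{\kappa}\,u .$$

Then $r^Tu=0$, $Cv=r$, $v^TCv=\omega$, and

$$d_+=-\frac\sigma\kappa\,(s+v), \tag{7}$$

$$C_+=C+\frac{yy^T}{\eta}-\frac{(y+r)(y+r)^T}{\eta+\omega}, \tag{8}$$

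$$D(C_+)=D(C)\,\frac{\|u+v/\ell\|^2}{1+\omega/\eta}. \tag{9}$$

In particular, the new search line contains $x-v$.

**Proof:** The first three identities follow from the definitions, as do $y^Tv=0$ and $y+r=(\kappa/\sigma)g_+$. Since $Bs$ is parallel to $g$, formula (3) reads $B_+=C+yy^T/\eta$. Therefore

$$B_+(s+v)=r+y=\frac\kappa\sigma g_+,\qquad (s+v)^TB_+(s+v)=\eta+\omega .$$

These give (7) and (8).

For any vector $z$ we have $\det(C+zz^T)=D(C)(z^Tu)^2$. Applying this to the old and the new state gives

$$D(C)\,\frac\kappa\ell=\det B_+=D(C_+)\,u_+^TB_+u_+=D(C_+)\,\frac{\eta+\omega}{\|s+v\|^2},$$

which is (9). ∎

**Lemma 2:** Assume H1 and H2. Let $g\in\partial f(x)$, and let $u$ be a unit vector with $|g^Tu|\le\rho/2$. Then every $z\in x+\mathbf Ru$ satisfies $\|x-x^*\|=O(1+\|z-x^*\|)$.

**Proof:** By (6) and the subgradient inequality,

$$\rho\|x-x^*\|-b\le f(z)-f^*+\tfrac\rho2\|x-z\|\le\big(G+\tfrac\rho2\big)\|z-x^*\|+\tfrac\rho2\|x-x^*\|.\qquad∎$$

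**Lemma 3:** Assume H1 and H2. There is $c_0>0$, depending only on $G,\rho,b,R$, with the following property. Let $\Omega\ge\max\{1,\|x-x_0\|,\|J\|\}$ and $\theta\Omega\le c_0$. Then the return step of $E(\theta,\varepsilon)$ is not omitted. The final state, marked by primes, satisfies

$$\|C'-C\|=O(\theta),\qquad u'=\varepsilon u+O(\theta),\qquad g'^Tu'=O(\theta), \tag{10}$$

as well as $\|x'-x_0\|=O(\Omega)$ and $\|J'\|\le2\Omega$. If $r$ is the vector of Lemma 1 for the outward step, then

$$U'=U-2r^T(x-x^*)+r^TJr+O(\theta\Omega^2), \tag{11}$$

and consequently

$$U'\le U-2\,(f(x)-f^*)+g^TJg+O\big(\theta\Omega^2+\Omega|g^Tu|\big). \tag{12}$$

**Proof:** Put $e=x-x^*$, so that $\|e\|=O(\Omega)$. We take $c_0$ as small as needed, and in particular $c_0\le\rho/8$.

*Outward step.* Its length is $\ell\ge\theta^{-3}$. By convexity, H1 and (6),

$$\sigma\ge\frac{f(x+\ell u)-f(x)}{\ell}\ge\rho-O(\Omega/\ell). \tag{13}$$

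Hence $\kappa>\sigma\ge3\rho/4$. It follows that $\|r-g\|\le2G|g^Tu|/\rho$, that $r$ and $y$ are $O(1)$, and that $v=O(\Omega)$.

By (8), $\|C_+-C\|=O(1/\ell)$. Both matrices have rank $n-1$, so Weyl's inequality gives $\|J_+\|\le3\Omega/2$. By (7), $u_+=-u+O(\Omega/\ell)$, and thus $g_+^Tu_+\le-\rho/2$. Since $x-v$ lies on the new line,

$$U_+=(e-v)^TC_+(e-v)=U-2r^Te+r^TJr+O(\Omega^2/\ell).$$

*Return step.* The subgradients of $\tau\mapsto f(x_++\tau u_+)$ are the numbers $w^Tu_+$ with $w\in\partial f(x_++\tau u_+)$. They include a value at most $-\rho/2$ at $\tau=0$, and they exceed $\rho/2$ for large $\tau$. All intermediate values are attained, so (4) holds for some $\tau\ge0$.

For any such point, Lemma 2 with $z=x-v$ gives $\|x'-x^*\|=O(\Omega)$. Hence $\tau\ge\ell/2>0$.

Apply Lemma 1 to this step. Now $|\sigma|\ge\theta$ and $\kappa\ge\rho/4$, so its vectors $r$ and $v$ are $O(1/\theta)$ and $O(\Omega/\theta)$. Formulas (7) and (8) yield

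$$\|C'-C_+\|=O\Big(\frac1{\theta^2\ell}\Big)=O(\theta),\qquad u'=-\varepsilon u_++O\Big(\frac{\Omega}{\theta\ell}\Big)=\varepsilon u+O(\theta).$$

With (4), this proves (10). Weyl's inequality again gives $\|J'\|\le2\Omega$.

The point $x'$ lies on both the last two search lines. Hence $U'=U_++O(\theta\Omega^2)$, which proves (11). Finally, (12) follows from $r=g+O(|g^Tu|)$ and $g^Te\ge f(x)-f^*$. ∎

We now analyze the algorithm. Until the end of the proof of Theorem 1, constants may also depend on $n$ and on the run. Let $z_j,p_j,u_j,C_j,J_j,U_j$ be the values of $x,g,u,C,J,U$ at the start of round $j$. Let $\psi_j$ be the function $\psi$ after step 2° of that round. The functions $\psi_j$ are $G$-Lipschitz and nondecreasing in $j$.

In step 4° we have $\theta\Omega\le j^{-3}$, so Lemma 3 applies in all late rounds. It gives $\Omega_{j+1}=O(\Omega)$. Thus, for large $j$,

$$p_j^Tu_j=O(\Omega_j^{-4}),\qquad \psi_j(u_j)\ge\rho/2 . \tag{14}$$

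The second bound is (13) applied to the longest trial step.

**Lemma 4:** Assume H1 and H2, and suppose that $\delta$ is eventually constant. Then $\sum1/\eta<\infty$, where the sum runs over all contraction steps. Moreover, $\{J_j\}$ is bounded.

**Proof:** Put $\Phi_j=\sqrt{D(C_j)}\,\psi_j(u_j)$, which is positive for large $j$. If round $j$ has a contraction step, let $(\hat C,\hat u)=(C_+,-u_+)$ be its result. Otherwise let $(\hat C,\hat u)=(C_j,u_j)$. By (10) and the choice of $\varepsilon$, in both cases

$$\|C_{j+1}-\hat C\|=O(\Omega^{-4}),\qquad u_{j+1}=\hat u+O(\Omega^{-4}),$$

where $\Omega\ge\max\{j,\|\hat C^\dagger\|\}$. Therefore $D(C_{j+1})\ge(1-O(j^{-3}))D(\hat C)$. By (14), also

$$\psi_j(\hat u)\le\psi_{j+1}(u_{j+1})+O(j^{-4})\le(1+O(j^{-4}))\,\psi_{j+1}(u_{j+1}).$$

Hence $\Phi_{j+1}\ge(1-O(j^{-3}))\Phi_j$. In a round with a contraction step, (5) supplies the additional factor $1+\delta/\eta$. This factor is at least $(1+\delta)^{1/\eta}$, because $\eta\ge1$.

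Let $S_j$ be the sum of $1/\eta$ over the contraction steps before round $j$. We have shown that $\Phi_j\ge c(1+\delta)^{S_j}$ for some $c>0$ and all large $j$. On the other hand, (8) shows that a contraction step increases $\|C\|$ by at most $4G^2/\eta$. So $\|C_j\|=O(1+S_j)$, and

$$c\,(1+\delta)^{S_j}\le\Phi_j\le G\|C_j\|^{(n-1)/2}=O\big((1+S_j)^{(n-1)/2}\big).$$

Thus $S_j$ is bounded, and so is $\|C_j\|$. Since $D(C_j)\ge c^2/G^2$, the positive eigenvalues of $C_j$ are bounded away from zero. ∎

**Lemma 5:** Under the assumptions of Lemma 4, only finitely many rounds are active.

**Proof:** Suppose that infinitely many are active. In these rounds $f(z_j)\le f(x_0)+G^2\|J_j\|$, so $z_j$ is bounded by Lemma 4 and H2.

Write $w_i^{(j)}$ for the trial subgradients of round $j$. Each fixed $i$ is tried in all late rounds. By a diagonal argument, there is a subsequence of active rounds along which

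$$z_j\to z,\quad p_j\to p,\quad u_j\to u,\quad J_j\to J,\quad w_i^{(j)}\to w_i\in\partial f(z+2^iu)\ \text{ for every }i.$$

All limits in $j$ below are taken along this subsequence. We have $p^Tu=0$ by (14), and $\gamma:=p^TJp\ge3\delta$.

Choose an infinite set $\mathcal I$ of indices along which $w_i\to w$, and put $a=w^Tu$. If $p'\in\partial f(z')$ is any subgradient, monotonicity gives

$$(w_i-p')^T(z+2^iu-z')\ge0 .$$

Dividing by $2^i$ and passing to the limit shows $p'^Tu\le a$. Hence

$$\rho/2\le\limsup_j\psi_j(u_j)\le a. \tag{15}$$

By (7) and (9), for a trial step with $\sigma>0$, inequality (5) is equivalent to

$$\psi_j(u_j+v/\ell)\ge\sqrt{1+\omega/\eta}\;(1+\delta/\eta)\,\psi_j(u_j). \tag{16}$$

Fix a large $i\in\mathcal I$, so that $\sigma_i:=w_i^Tu>0$, and take $\ell=2^i$. As $j\to\infty$, the quantities of Lemma 1 satisfy

$$r\to p,\qquad\omega\to\gamma,\qquad\eta\to\eta_i:=2^i\sigma_i,\qquad v\to v_i:=Jp-\frac{(w_i-p)^TJp}{\sigma_i}\,u .$$

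Now let $i\to\infty$ in $\mathcal I$. Then $\sigma_i\to a$, the vectors $v_i$ are bounded, and $w_i^Tv_i=\gamma$. It follows that

$$w^T(u+2^{-i}v_i)=a+2^{-i}\big(\gamma+o(1)\big),$$

$$a\sqrt{1+\gamma/\eta_i}\,(1+\delta/\eta_i)=a+2^{-i}\big(\gamma/2+\delta+o(1)\big).$$

Since $\gamma\ge3\delta$, we can fix $i$ such that $\eta_i>1$ and the first expression strictly exceeds the second. We can then fix $i'\in\mathcal I$ such that this remains true with $w_{i'}$ in place of $w$.

For large $j$, the vector $w_{i'}^{(j)}$ belongs to $W$. By (15) and continuity, the trial step of length $2^i$ therefore satisfies (16) and passes the test in all late rounds of the subsequence. Each of these rounds takes a contraction step of length at most $2^i$, for which $\eta\le2^{i+1}G$. This contradicts $\sum1/\eta<\infty$. ∎

**Theorem 1:** Assume H1 and H2. For every $x_0$ and every positive definite $B_0$, the algorithm either stops at a minimizer in step 1° or generates a sequence with

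$$\liminf_{k\to\infty}f(x_k)=f^* .$$

**Proof:** If $\delta$ were eventually constant, all late rounds would be inactive by Lemma 5. Step 5° would then halve $\delta$, a contradiction. So $\delta$ is halved infinitely often.

In an inactive round, $\gamma_j\le3\delta+f(z_j)-f^*$ and there is no contraction step. For large $j$, (12) and (14) give

$$U_{j+1}\le U_j-(f(z_j)-f^*)+3\delta+O(j^{-2}).$$

Sum this over a string of rounds $m,\dots,j$ that causes a halving. The string has at least $\Omega_m^4$ rounds, while $U_m=O(\Omega_m^3)$ and $U_{j+1}\ge0$. Therefore

$$\min_{m\le l\le j}f(z_l)-f^*\le3\delta+O(1/m).$$

The strings for different halvings are disjoint. Along them, $m\to\infty$ and $\delta\to0$. ∎

When $B_0$ can be chosen for the required accuracy, contraction steps are unnecessary.

**Theorem 2:** Assume H1 and H2, and let $g_0\ne0$. There is $c>0$, depending only on $G,\rho,b,R$, with the following property. Let $N\ge1$, $0<\theta\le c/N$ and $B_0=\beta I$ with $\beta=G\sqrt N/R$. Then $N$ consecutive excursions $E(\theta,1)$, which are $2N$ BFGS iterations, give

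$$\min_{1\le j\le N}f(x_{2j})-f^*\le\frac{GR}{\sqrt N}\Big(1+\frac{2G}{\rho\sqrt N}\Big)^2 .$$

**Proof:** For the analysis, perform one more excursion. Let the index $j$ now denote the state after $j$ excursions, and put $\lambda=2G/(\rho\sqrt N)$.

Suppose first that Lemma 3 applies to every excursion with $\Omega=O(1)$. By (10), the positive eigenvalues of $C_j$ are at least $\beta-O(N\theta)$. Hence $\|J_j\|\le1/\beta+O(\theta)$.

In the first excursion, $g_0=-\|g_0\|u$, and so

$$r=\frac{\|g_0\|}{\sigma}(g_+-\sigma u),\qquad\|r\|\le\frac{2G^2}{\rho}=\lambda\beta R .$$

With $P=I-uu^T$, formula (11) becomes

$$U_1=\beta\,\|P(x_0-x^*)-r/\beta\|^2+O(\theta)\le\beta R^2(1+\lambda)^2+O(\theta).$$

For $j\ge1$, (10) and (12) give

$$U_{j+1}\le U_j-2\,(f(x_{2j})-f^*)+G^2/\beta+O(\theta). \tag{17}$$

The supposition is justified by induction. The inductive claim is

$$\|J_j\|\le2/\beta,\qquad U_j\le\beta R^2\big[(1+2G/\rho)^2+2\big].$$

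It implies that the squared distance from $x^*$ to the search line, which is at most $\|J_j\|U_j$, is $O(1)$. For $j\ge1$, Lemma 2 and (10) then give $\|x_{2j}-x_0\|=O(1)$. So Lemma 3 applies to the next excursion with a fixed $\Omega=O(1)$. Since $NG^2/\beta=\beta R^2\ge GR$ and $N\theta\le c$, the estimates above reproduce the claim when $c$ is small.

Summing (17) for $j=1,\dots,N$ gives

$$\min_{1\le j\le N}f(x_{2j})-f^*\le\frac{GR}{\sqrt N}\cdot\frac{1+(1+\lambda)^2}{2}+O(\theta).$$

The stated bound exceeds the first term by at least $\lambda GR/\sqrt N=2G^2R/(\rho N)$. This absorbs $O(\theta)$ for small $c$. ∎

**Remark:** The order $N^{-1/2}$ is optimal, by the standard example (Nemirovski and Yudin, 1983; Nesterov, 2018). Take $x_0=0$, $n=2N+1$, a small $\tau>0$ and

$$f(x)=G\max\Big\{\max_i\,(x^{(i)}-i\tau),\ \|x\|-R\Big\}.$$

Here (6) holds with $\rho=G$ and $b=2GR$. With $B_0=\beta I$, each $x_k$ lies in the span of the earlier subgradients. So only its first $k$ coordinates can be nonzero, whichever subgradients are selected. For $k\le2N$ it follows that $f(x_k)-f^*\ge GR/(2\sqrt n)-Gn\tau$.

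The last theorem shows that the bound of Theorem 2 cannot be reached inside the initial level set, even by a rule that knows $f$ completely.

**Theorem 3:** Let $N\ge2$, $\beta>0$ and $\epsilon>0$. There is a strictly convex, continuously differentiable function on $\mathbf R^{N+3}$ with the following properties for $x_0=0$ and $B_0=\beta I$.

(i) It satisfies H1 and (6) with $G=6$, $\rho=1/2$ and $b=R=12$, and $f(x_0)-f^*\ge1/13$.

(ii) For all nonzero step sizes such that $f(x_k)\le f(x_0)$ for $k\le N$, the BFGS iterates satisfy $f(x_k)\ge f(x_0)-\epsilon$ for $k\le N$.

**Proof:** We may assume that $\epsilon$ is smaller than a suitable absolute constant. Write $x=(\zeta,\xi)\in\mathbf R^2\times\mathbf R^{N+1}$. Let $A$ be tridiagonal, with diagonal entries $3$ and off-diagonal entries $-1$. Then $I\preceq A\preceq5I$. For $0<\mu\le1$ define

$$f(x)=\sqrt{\mu^2+(\zeta_1-\zeta_2)^2+\zeta_2^2}-\tfrac45\zeta_1+\chi(\zeta)+Q(\xi),$$

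$$\chi(\zeta)=2\sqrt{1+(\|\zeta\|-1)_+^2}-2,\qquad Q(\xi)=\sqrt{1+\xi^TA\xi}-\epsilon\xi_1 .$$

Then $\|\nabla f\|\le6$, $f(0)=1+\mu$ and $f(x)\ge\|x\|/2-4$. The initial level set therefore lies in the ball of radius 12. At $\zeta=(2,1)/\sqrt5$, $\xi=0$, we have $f\le f(0)-1/13$. This proves (i).

In the rest of the proof, constants may depend on $N,\beta,\epsilon$, but not on $\mu$ or the steps. We take $\mu$ small. Put $H_k=B_k^{-1}$ and $\Pi_k=I-y_ks_k^T/y_k^Ts_k$, so that

$$H_{k+1}=\Pi_k^TH_k\Pi_k+\frac{s_ks_k^T}{y_k^Ts_k}. \tag{18}$$

Let $Z$ be the orthogonal projection onto the $\zeta$ coordinates. Where $\zeta=O(\mu)$, the term $\chi$ vanishes and the $\zeta$ block of the Hessian has both eigenvalues of order $1/\mu$.

*The first two steps.* We have

$$f(x)-f(0)\ge\sqrt{(\zeta_1-\zeta_2)^2+\zeta_2^2}-\tfrac45\zeta_1-\epsilon\|\xi\|-\mu .$$

Apart from $-\mu$, the right side is Lipschitz and positively homogeneous. For small $\epsilon$, it is positive near the directions $\pm(1,0,0)$ and $\pm(1,1,0)$. Hence a step in such a direction that starts at a point of norm $O(\mu)$ and stays in the level set has length $O(\mu)$. For such a step,

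$$y^Ts\asymp\|s\|^2/\mu,\qquad\|y\|\asymp\|s\|/\mu,\qquad(I-Z)y=O(\|s\|). \tag{19}$$

The first direction is parallel to $(\tfrac45,0,\epsilon e_1)$, so (19) holds for $s_0$. The $\zeta$ part of $y_0$ is parallel to $(1,-1)$. Since $\Pi_0g_1=\Pi_0g_0$, (18) gives

$$\beta d_1=-\Pi_0^T\Pi_0g_0+O(\mu).$$

As $\mu\to0$, this tends to a vector that differs from $\tfrac45(1,1,0)$ by at most an absolute multiple of $\epsilon$. Thus (19) also holds for $s_1$, and $\alpha_1=O(\|s_1\|)$. In particular, $x_2=O(\mu)$ and $H_1,H_2=O(1)$.

Let hats denote unit vectors. The secant equation gives $y_0^Ts_1=-\alpha_1s_0^Tg_1$, whence $\hat y_0^T\hat s_1=O(\mu)$. On the other hand, $\hat y_1^T\hat s_1$ is bounded below by a positive constant. So $\hat y_0$ and $\hat y_1$ are uniformly linearly independent. By (19), they lie within $O(\mu)$ of the $\zeta$ plane.

The secant equations also give $H_1\hat y_0=O(\mu)$ and $H_2\hat y_1=O(\mu)$. Since $\Pi_1\hat y_0=\hat y_0+O(\mu)$, (18) yields $H_2\hat y_0=O(\mu)$. We conclude that $ZH_2=O(\mu)$.

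*The later steps.* We prove by induction that, for $2\le k\le N$,

$$H_k=O(1),\qquad ZH_k=O(\mu),\qquad Zx_k=O(\mu). \tag{20}$$

The point $x_k$ lies in the span of $g_0,\dots,g_{k-1}$, and $A$ is tridiagonal. So the last coordinate of its $\xi$ part is zero. The minimizer of $Q$ is a nonzero multiple of $A^{-1}e_1$, whose last coordinate is not zero. By compactness, $\|(I-Z)g_k\|$ is bounded away from zero.

The function $f$ is separable in $\zeta$ and $\xi$, and $\nabla Q$ is 5-Lipschitz. Hence $\|(I-Z)y_l\|^2\le5y_l^Ts_l$ for every $l$. By (3), the $\xi$ block of $B_k$ is at most $(\beta+5k)I$. The Cauchy–Schwarz inequality gives

$$g_k^TH_kg_k\ge\frac{\|(I-Z)g_k\|^2}{\beta+5k},$$

so $\|d_k\|$ is bounded away from zero.

By (20), $Zd_k=O(\mu)$. Therefore $Zs_k=O(\mu\|s_k\|)$. Since $\|s_k\|\le24$, we get $Zx_{k+1}=O(\mu)$ and $y_k=O(\|s_k\|)$. As $Q$ is strongly convex on bounded sets, $y_k^Ts_k\ge c\|s_k\|^2$ for some $c>0$.

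Thus $\Pi_k=O(1)$ and $Z\Pi_k^T=Z+O(\mu)$. Formula (18) now proves (20) for $k+1$.

Finally, $Q\ge\sqrt{1-\epsilon^2}\ge Q(0)-\epsilon^2$. So $f(x_k)\ge f(0)-\epsilon^2-O(\mu)$ for $k\le N$, and (ii) follows for small $\mu$. ∎

## CONCLUSION

The BFGS formula needs no modification to minimize globally Lipschitz convex functions with bounded level sets, provided that the line search may go far uphill and may select subgradients at kinks. With a suitable initial matrix it attains the optimal dimension-free order. When the initial matrix is a multiple of the identity, no search confined to the initial level set has a dimension-free bound.

The results have the following limits.

- They are statements in exact arithmetic, and they count BFGS iterations, not the evaluations inside a line search. The long steps are not proposed for practical computation.
- Theorem 1 concerns the best function value and gives no rate. The outward iterates are unbounded.
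- The rate of Theorem 2 is that of the subgradient method, and it is obtained while the matrix $C$ hardly changes.
- H1 excludes functions of quadratic growth.

We have not determined whether a step rule can remove H1, work with an arbitrary subgradient oracle, or give a bound polynomial in $n$ and the number of correct digits.
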